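# Estimation and testing for partially linear single-index models with a nearly flat link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypothesis that the link of a partially linear single-index model is linear contains lines of every slope. We determine how steep a link must be for profile least squares, and the tests built on it, to behave as classical theory predicts. Let $h$ be the bandwidth and $\mu$ the sample size times the squared ratio of slope to noise level. The index estimator has its classical covariance if and only if $\mu h^3\to\infty$. The generalized $F$-test of linearity obeys the Wilks phenomenon if and only if $\mu h^{5/2}\to\infty$, and its size tends to one when $\mu h^{5/2}\to0$. We also obtain the limit of the estimator for every smaller $\mu$. It is asymptotically normal at three different rates, the last through an extreme-value mechanism, and when $\mu h\to0$ it points along a diameter of the support of the covariates.

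## 1. Introduction

The partially linear single-index model, $E(Y\mid Z,X)=\eta(Z^\top\alpha)+X^\top\beta$, was introduced by Carroll et al. (1997). For single-index models, Ichimura (1993) and Härdle, Hall and Ichimura (1993) showed that minimizing the residual sum of squares of a kernel smoother gives a root-$n$ estimator of $\alpha$. Liang, Liu, Li and Tsai (2010), henceforth LLLT, developed this profile approach for the partially linear model. They added a BIC selector, a test $T_1$ for the coefficients and a generalized $F$-test $T_2$ of
$$H_0:\eta(u)=\theta_0+\theta_1u. \tag{1.1}$$
Their Theorem 5 gives $T_2$ the null distribution it would have if $\alpha$ were known, an instance of the Wilks phenomenon of Fan, Zhang and Zhang (2001). Cui, Guo and Zhang (2024) treat estimation and testing in high dimensions. These results keep the information about $\alpha$ bounded away from zero.

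However, the slope in (1.1) is unrestricted, and $T_2$ is computed along the direction in which the smoother fits best. When the slope is small, this direction is chosen partly to fit noise. It is therefore natural to ask how steep the link has to be, and where the estimator points when the link is too flat.

Two lines of work are closest to this question. The first concerns lost or weak identification [Davies (1987); Johansen and Johnstone (1990); Andrews and Cheng (2012); Kaji (2021)], where the critical signal is of order $n^{-1/2}$. Lee (2024) constructs tests that remain valid at that order in models including the single-index model. The second concerns small bandwidths and many moment conditions [Cattaneo, Crump and Jansson (2014); Cattaneo and Jansson (2018); Han and Phillips (2006); Newey and Windmeijer (2009)]. There a degenerate quadratic form inflates the variance, and own-observation terms create a bias. Both effects appear below. In our problem, however, the parameter sits inside the kernel, so the quadratic form is a random field that decorrelates when $\alpha$ moves by a few bandwidths. We know of no earlier limit theory for the profile estimator when this field matters.

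We show that, up to an additive constant and smaller terms, the profile criterion divided by the error variance is
$$\mu D(\alpha)-c_K\,w(\alpha)/h-h^{-1/2}G_n(\alpha). \tag{1.2}$$
Here $D$ is the population criterion, $w(\alpha)$ is the width of the support of $Z$ in direction $\alpha$, and $G_n$ is approximately a stationary Gaussian field on the scale $h$. Their competition produces transitions near $\mu=h^{-3}$, $h^{-5/2}$, $h^{-3/2}$ and $h^{-1}$. We find the limit between the transitions and at each of them. All four occur at slopes much larger than $n^{-1/2}$. With $h=n^{-1/5}$, for example, $T_2$ fails at slopes of order $n^{-1/4}$.

Section 2 treats the estimator and the BIC selector, and Section 3 treats the two tests. Section 4 contains examples and Section 5 a discussion. Proofs are in the Appendix.

## 2. Profile least squares with a nearly flat link

Let $(Y_i,Z_i,X_i)$, $i\le n$, be independent copies of
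$$Y=\theta_0+\theta_n\,g(Z^\top\alpha_0)+X^\top\beta_0+\varepsilon, \tag{2.1}$$
where $Z\in\mathbb R^p$, $p\ge2$, $X\in\mathbb R^q$ and $|\alpha_0|=1$. Only the bounded sequence $\theta_n\ge0$ depends on $n$. Put $\sigma^2=\operatorname{var}\varepsilon$ and $\mu=n\theta_n^2/\sigma^2$.

For given $(\alpha,\beta)$, let $\hat\eta(u)$ be the intercept $a$ in the minimizer of
$$\sum_{i}\Big\{Y_i-X_i^\top\beta-a-b\,\frac{Z_i^\top\alpha-u}{h}\Big\}^2K\Big(\frac{Z_i^\top\alpha-u}{h}\Big)+\rho b^2 .$$
The choice $\rho=0$ is the smoother of LLLT. A positive $\rho$ is the ridge of Seifert and Gasser (1996), which LLLT mention as a safeguard against small denominators. Define
$$Q(\alpha)=\min_\beta\sum_i\{Y_i-X_i^\top\beta-\hat\eta(Z_i^\top\alpha)\}^2 .$$
Since $Q$ is even, we let $\hat\alpha$ be a minimizer over the hemisphere $\mathcal A=\{|\alpha|=1,\ \alpha^\top\alpha_0\ge0\}$, with corresponding coefficient $\hat\beta$.

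Let $\mathcal U_\alpha$ be the support of $Z^\top\alpha$, $w(\alpha)$ its length and $f_\alpha$ the density of $Z^\top\alpha$. Let $d_\alpha(u)$ be the distance from $u$ to the complement of $\mathcal U_\alpha$. We use six conditions.

(i) $Z$ has a density that is positive and Lipschitz on a compact convex set $\mathcal Z$ with nonempty interior, and zero elsewhere.

(ii) $X$ is bounded, $E(X\mid Z=z)$ is Lipschitz, and $E\operatorname{var}(X\mid Z)$ is positive definite.

(iii) $\varepsilon$ is centered, sub-Gaussian and independent of $(Z,X)$, with $\sigma>0$.

(iv) $K$ is a symmetric density, positive on $(-1,1)$ and zero elsewhere, with a Lipschitz second derivative on $\mathbb R$.

(v) $g\in C^3(\mathbb R)$ is not constant on $\mathcal U_{\alpha_0}$.

(vi) Let $\nu$ be such that $f_\alpha\ge c\,d_\alpha^{\nu}$ for some $c>0$ and all unit $\alpha$. For some $\kappa_0>0$,
$$h\le n^{-\kappa_0},\qquad nh^{\max(2,\,1+\nu/2)}\ge n^{\kappa_0}.$$
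Either $g$ is linear or $\mu h^4\le n^{-\kappa_0}$. Either $\rho>0$ is fixed, or $\rho=0$ and $nh^{1+\nu}\ge n^{\kappa_0}$.

One can always take $\nu=p-1$, and $\nu=(p-1)/2$ for an ellipsoid. The restriction on $\mu h^4$ excludes none of the transitions.

### 2.1. The index estimator

Write $v^{\otimes2}=vv^\top$ and $\mathcal T=\alpha_0^\perp$. Let
$$\psi_\alpha=Z\int_0^1g'\{Z^\top\alpha_0+xZ^\top(\alpha-\alpha_0)\}\,dx,$$
and let a tilde denote centering by $E(\cdot\mid Z^\top\alpha)$. Define
$$\Gamma_\alpha=(E\tilde X^{\otimes2})^{-1}E(\tilde X\tilde\psi_\alpha^\top),\qquad \zeta_\alpha=\tilde\psi_\alpha-\Gamma_\alpha^\top\tilde X,\qquad V(\alpha)=E\zeta_\alpha^{\otimes2}.$$
The population criterion is
$$D(\alpha)=\min_{\beta,\phi}E\{g(Z^\top\alpha_0)-X^\top\beta-\phi(Z^\top\alpha)\}^2=(\alpha-\alpha_0)^\top V(\alpha)(\alpha-\alpha_0).$$
We regard $V=V(\alpha_0)$ as an operator on $\mathcal T$. The classical asymptotic covariance of $\hat\alpha$ is $\mu^{-1}V^{-1}$.

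Next, let $L=2K-K*K$ and $c_K=L(0)=2K(0)-\int K^2$. We assume $c_K>0$, as holds for every kernel with its mode at zero. Let $Z_u,Z_u'$ be independent with the law of $Z$ given $Z^\top\alpha_0=u$. Let $G$ be the centered stationary Gaussian field on $\mathcal T$ with covariance
$$R(t)=2\int_{\mathcal U_{\alpha_0}}E\,(L*L)\{t^\top(Z_u-Z_u')\}\,du .$$
Put
$$s^2=R(0)=2w(\alpha_0)\!\int\! L^2,\qquad W=\int (L')^2\int_{\mathcal U_{\alpha_0}}\operatorname{var}(Z_u)\,du .$$
The width $w$ is a convex function on $\mathbb R^p$, and we write $\dot w(t)$ for its directional derivative at $\alpha_0$. Finally, let $\lambda_n=\mu h^{5/2}$ and, when $0<\lambda_n<1$,
$$b_n=\{(p-1)\log(1/\lambda_n)\}^{1/2},\qquad \gamma_n=c_K\{b_n/(s\mu h^{3/2})\}^{1/2}.$$

**Theorem 1.** *Assume (i)–(vi).*

*(a) If $\lambda_n\to\infty$ and $\mu h^3/(1+\mu h^3)\to\pi\in[0,1]$, then*
$$\frac{\mu}{(\mu+h^{-3})^{1/2}}(\hat\alpha-\alpha_0)\Rightarrow N\{0,\ \pi V^{-1}+(1-\pi)V^{-1}WV^{-1}\}.$$

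*(b) If $\lambda_n\to\lambda\in(0,\infty)$, then*
$$(\hat\alpha-\alpha_0)/h\Rightarrow t_\lambda=\arg\max_{t\in\mathcal T}\{G(t)-\lambda t^\top Vt\}.$$

*(c) If $\lambda_n\to0$ and $\gamma_n\to\gamma\in[0,\infty)$, then $(\mu h^{1/2}b_n/s)^{1/2}(\hat\alpha-\alpha_0)$ converges in distribution to the law on $\mathcal T$ with density proportional to*
$$\exp\{-t^\top Vt+\gamma\dot w(t)\}.$$
*For $\gamma=0$ this law is $N(0,V^{-1}/2)$.*

*(d) If $\lambda_n\to0$, $\gamma_n\to\infty$ and $\mu h\to\infty$, then the distance from $(\mu h/c_K)(\hat\alpha-\alpha_0)$ to the set of minimizers of $t^\top Vt-\dot w(t)$ on $\mathcal T$ tends to zero in probability.*

*(e) If $\mu h\to m\in[0,\infty)$, then the distance from $\hat\alpha$ to the set of minimizers of $mD-c_Kw$ on $\mathcal A$ tends to zero in probability. For $m=0$ these are the directions of the diameters of $\mathcal Z$.*

Every sequence $(\theta_n,h)$ has a subsequence in one of these cases. Because $W$ is positive definite on $\mathcal T$, the classical limit holds if and only if $\mu h^3\to\infty$. Unless $\dot w$ vanishes on $\mathcal T$, the point $\alpha_0$ is not a minimizer in (e), and then $\hat\alpha$ is consistent if and only if $\mu h\to\infty$. In contrast, for a linear link the ordinary least-squares direction is consistent whenever $\mu\to\infty$.

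**Remark 1.** The normal limit in (c) does not come from a linearized score. The estimator selects one of many high peaks of $G_n$. Their heights have exponential tails, so a quadratic penalty on location gives the winning peak a Gaussian density. The error passes to $\hat\beta$ through (A.8) below. In case (c), $\hat\beta-\beta_0$ has exact order $n^{-1/2}h^{-1/4}b_n^{-1/2}$ unless $\Gamma_{\alpha_0}$ vanishes on $\mathcal T$.

**Remark 2.** A fixed link is the case $\mu\asymp n$. If $\nu<4$, condition (vi) allows bandwidths on both sides of $n^{-1/3}$, and within its range $nh^3\to\infty$ is necessary and sufficient for the classical limit. Condition (v) of LLLT is a stronger sufficient lower bound on $h$, stated under weaker moment assumptions.

### 2.2. Selection by BIC

LLLT choose the tuning parameter of their penalized estimator by minimizing $\log(\mathrm{MSE})+\mathrm{DF}\log(n)/n$, where DF counts the nonzero coefficients. We suppose that the candidates include the tuning parameter zero, which gives $(\hat\alpha,\hat\beta)$.

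**Theorem 2.** *Assume (i)–(vi), and let $\alpha_0$ have a zero coordinate. If $\mu h^{5/2}\to\infty$ and $\mu h^3\log n\to0$, then the probability that BIC selects the true model tends to zero.*

Thus selection can fail even though $\hat\alpha$ is asymptotically normal and converges at a polynomial rate.

## 3. Hypothesis tests

### 3.1. Testing the index

The hypothesis $\alpha=\alpha_0$ consists of $p-1$ linear constraints. For it, the statistic of LLLT is
$$T_1=n\{Q(\alpha_0)-Q(\hat\alpha)\}/Q(\hat\alpha).$$
Let $\omega_1,\dots,\omega_{p-1}>0$ be the eigenvalues of $V^{-1}W$.

**Theorem 3.** *Assume (i)–(vi). If $\mu h^3\to c\in(0,\infty]$, then $T_1\Rightarrow\sum_j(1+\omega_j/c)\chi^2_{1,j}$, with independent $\chi^2_1$ variables. If $\mu h^3\to0$, then $T_1\to\infty$ in probability. Hence $T_1\Rightarrow\chi^2_{p-1}$ if and only if $\mu h^3\to\infty$.*

### 3.2. Testing linearity of the link

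Let $g(u)=u$, so that (1.1) holds. Let $\mathrm{RSS}_0$ be the residual sum of squares from regressing $Y_i-X_i^\top\hat\beta$ on $(1,Z_i^\top\hat\alpha)$. With the constant $r_K=2c_K/\int L^2$ of Fan, Zhang and Zhang (2001), the statistic of LLLT and its degrees of freedom are
$$T_2=\frac{r_K}2\,\frac{n\{\mathrm{RSS}_0-Q(\hat\alpha)\}}{Q(\hat\alpha)},\qquad df_n=\frac{r_Kc_Kw(\alpha_0)}{2h}.$$
The Wilks phenomenon is the assertion that $T_2^*=(T_2-df_n)/(2df_n)^{1/2}\Rightarrow N(0,1)$. Let $V_0$ be the covariance of the residual from the population linear regression of $Z-\Gamma_{\alpha_0}^\top X$ on $(1,Z^\top\alpha_0)$.

**Theorem 4.** *Assume (i)–(vi) and $g(u)=u$.*

*(a) If $\mu h^{5/2}\to\infty$, then $T_2^*\Rightarrow N(0,1)$.*

*(b) If $\mu h^{5/2}\to\lambda\in(0,\infty)$, then*
$$T_2^*\Rightarrow s^{-1}\Big[\max_t\{G(t)-\lambda t^\top Vt\}+\lambda t_\lambda^\top V_0t_\lambda\Big],$$
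*which almost surely exceeds the standard normal variable $G(0)/s$.*

*(c) If $\mu h^{5/2}\to0$, then $T_2^*\to\infty$ in probability. In case (c) of Theorem 1, $T_2^*/b_n\to1$ in probability.*

**Remark 3.** Replacing $w(\alpha_0)$ by $w(\hat\alpha)$ in $df_n$ does not restore the level. In cases (a)–(c) of Theorem 1 it changes $T_2^*$ by $o_P(1)$, because $\hat\alpha-\alpha_0=o_P(h^{1/2})$. When $\theta_n=0$ we may take $\alpha_0$ to maximize $w$, and the replacement can only lower $df_n$.

## 4. Examples

**Example 4.1.** Take a linear link, $\rho>0$, $p\le8$, $h=n^{-1/5}$ and $\theta_n=n^{-r}$. Suppose that $\dot w$ does not vanish on $\mathcal T$. The theorems give the following table.

| Range of $r$ | Order of $\hat\alpha-\alpha_0$ | Limit | Size of $T_1$ | Size of $T_2$ |
|---|---|---|---|---|
| $[0,1/5)$ | $n^{r-1/2}$ | normal, classical | nominal | nominal |
| $(1/5,1/4)$ | $n^{2r-7/10}$ | normal, sandwich | $\to1$ | nominal |
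| $(1/4,7/20)$ | $n^{r-9/20}(\log n)^{-1/4}$ | normal, from extremes | $\to1$ | $\to1$ |
| $[7/20,2/5)$ | $n^{2r-4/5}$ | nonrandom set | $\to1$ | $\to1$ |
| $[2/5,\infty)$ | $1$ | inconsistent | $\to1$ | $\to1$ |

**Example 4.2.** Let $Z$ be uniform on $[0,1]^p$ and independent of $X$. Then $w(\alpha)=\sum_j|\alpha_j|$, so (1.2) contains a LASSO penalty with the wrong sign.

Take $g(u)=u$ and $\alpha_0=(1,0,\dots,0)^\top$. Then $V=I/12$ and $\dot w(t)=\sum_{j\ge2}|t_j|$. In case (c), the estimates of the zero coefficients have independent limits with density proportional to $\exp(-t^2/12+\gamma|t|)$, which is bimodal for $\gamma>0$. In case (d), $\mu h|\hat\alpha_j|\to6c_K$ for every $j\ge2$.

If $\mu h\to0$, then $|\hat\alpha_j|\to p^{-1/2}$ for all $j$, whatever $\alpha_0$ is. The true indices in Example 4.1 of LLLT are diagonals of the cube. They are among the directions that pure noise selects, so the first-order drift is absent from those designs.

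## 5. Discussion

The bandwidth in profile least squares has to be judged against $\mu$ rather than $n$. Since $\mu$ is unknown under (1.1), the chi-squared calibration of $T_2$ has maximal size tending to one for every bandwidth sequence covered here.

For normal errors, conditional simulation [Engen and Lillegård (1997)] gives an exact remedy. The null model is a normal linear regression on $(1,Z,X)$. Given its fitted values and residual norm, the direction of the residual vector is uniform. Redrawing this direction and recomputing $T_2$, including $\hat\alpha$, yields a Monte Carlo test that is valid at every slope.

Our results concern the global minimizer, a deterministic bandwidth and a bounded convex design. Leave-one-out criteria, data-driven bandwidths and the finite-sample accuracy of the limits remain to be studied.

## Appendix: Proofs of theorems

Take $\sigma=1$. The constants $c,C,\kappa>0$ and the power $\ell$ of $\log n$ may change from line to line. Bounds involving the sample hold uniformly in $\alpha\in\mathcal A$ with probability tending to one. Write $\Delta=|\alpha-\alpha_0|$ and $\hat\Delta=|\hat\alpha-\alpha_0|$, and let $\partial$ denote differentiation in $\alpha$. For $\delta\in\mathcal T$, put $\alpha(\delta)=(\alpha_0+\delta)/|\alpha_0+\delta|$. The matrices $\mathbf X,\mathbf Z,\Psi$ have rows $X_i^\top,Z_i^\top,\psi_{\alpha,i}^\top$, and $\varepsilon$ now denotes the error vector.

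Given the covariates, the Hanson–Wright inequality [Rudelson and Vershynin (2013)] bounds the sub-exponential norm of $\varepsilon^\top B\varepsilon-\operatorname{tr}B+v^\top\varepsilon$ by $C(\|B\|_F+|v|)$. Suppose that $B$ and $v$ are Lipschitz in $\alpha$ with a constant polynomial in $n$. A union bound over a net then gives
$$\sup_\alpha|\varepsilon^\top B\varepsilon-\operatorname{tr}B+v^\top\varepsilon|\le\ell\Big\{\sup_\alpha(\|B\|_F+|v|)+n^{-1}\Big\}. \tag{A.1}$$

### A.1. The design and the smoother

Let $N_\alpha(u)=1+nP(|Z^\top\alpha-u|\le h)$.

**Lemma 1.** *(a) Let $\phi$ be Lipschitz and $\epsilon=|\alpha-\alpha'|+|u-u'|\le c\,d_\alpha(u)$. Both $\log f_\alpha(u)$ and $E\{\phi(Z)\mid Z^\top\alpha=u\}$ change by $O\{\epsilon/d_\alpha(u)\}$ when $(\alpha,u)$ is replaced by $(\alpha',u')$.*

*(b) We have $c\,d_\alpha^{p-1}\le f_\alpha\le C$. For $u\in\mathcal U_\alpha$, any subinterval of $\mathcal U_\alpha$ of length $h/10$ within distance $Ch$ of $u$ has probability of the same order as $[u-h,u+h]$.*

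*(c) $\Gamma_\alpha$ and $V(\alpha)$ are continuous, $V$ and $W$ are positive definite on $\mathcal T$, and $D(\alpha)\ge c\Delta^2$.*

*(d) $R(t)=s^2-2t^\top Wt+o(|t|^2)$ at zero, $R(t)<s^2$ for $t\ne0$, and $R(t)=O(\log|t|/|t|)$ at infinity. The field $G$ has $C^1$ paths.*

*Proof.* (a) Joining a fixed ball in $\mathcal Z$ to a point of $\mathcal Z$ extreme in direction $\pm\alpha$ shows that $\mathcal Z$ contains a ball of radius $c\,d_\alpha(u)$ centered at some $z_*$ with $z_*^\top\alpha=u$. Contract the section $\{z\in\mathcal Z:z^\top\alpha=u\}$ toward $z_*$ by the factor $1-C\epsilon/d_\alpha(u)$. Then apply a rigid motion of size $O(\epsilon)$ that carries its hyperplane to $\{z^\top\alpha'=u'\}$. By convexity the image lies in $\mathcal Z$.

Hence the integral of a positive Lipschitz weight over the second section is at least $1-O\{\epsilon/d_\alpha(u)\}$ times its integral over the first. Exchange the two sections, and apply the result to the density of $Z$ and to its product with $\phi+C$.

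(b) By Brunn's theorem, the $(p-1)$th root of the section volume is concave on $\mathcal U_\alpha$. Therefore
$$f_\alpha(u')\ge c f_\alpha(u)\big[d_\alpha(u')/\{d_\alpha(u')+|u-u'|\}\big]^{p-1}.$$
Taking $u$ to maximize $f_\alpha$ gives the lower bound. Taking $u'$ in the middle third of an interval shows that both probabilities in (b) have the order of $h$ times the supremum of $f_\alpha$ within distance $Ch$ of $u$.

(c) Continuity follows from (a), dominated convergence and $E\tilde X^{\otimes2}\ge E\operatorname{var}(X\mid Z)$. If $v^\top\zeta_\alpha=0$ almost surely, then (ii) forces $\Gamma_\alpha v=0$, so $v^\top\psi_\alpha$ is a function of $Z^\top\alpha$.

For $\alpha=\alpha_0$ and $0\ne v\in\mathcal T$, this is impossible on sections where $g'\ne0$. For $v=\alpha-\alpha_0\ne0$, it makes $g(z^\top\alpha_0)$ constant along directions orthogonal to $\alpha$, contrary to (v). Compactness now gives the bound on $D$. The claim for $W$ follows from (i).

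(d) The function $L*L$ is $C^4$, is supported in $[-4,4]$ and has a strict maximum at zero, where its second derivative is $-\int(L')^2$. This gives all the claims except the decay. The section at $u$ has width at least $c\,d_{\alpha_0}(u)$ in every direction of $\mathcal T$. Brunn's theorem within the section bounds the density of $t^\top Z_u$ by $C/\{|t|d_{\alpha_0}(u)\}$. Thus $|R(t)|\le C\int\min[1,1/\{|t|d_{\alpha_0}(u)\}]\,du$. ∎

Put $U_i=Z_i^\top\alpha$, $x_{ij}=(U_j-U_i)/h$ and $N_i=N_\alpha(U_i)$. The smoother matrix is
$$S_{ij}=(1,0)M_i^{-1}\binom1{x_{ij}}K(x_{ij}),\qquad M_i=\sum_jK(x_{ij})\binom1{x_{ij}}^{\otimes2}+\operatorname{diag}(0,\rho).$$
Let $A=S+S^\top-S^\top S$. Let $P$ be the projection on the columns of $(I-S)\mathbf X$, and let $J=(I-P)(I-S)$. Then $Q(\alpha)=|JY|^2$.

For bounded $H=H(Z,X)$ and Lipschitz $\phi$ of bounded support, Bernstein's inequality and a polynomial net give, uniformly in $\alpha$ and $u\in\mathcal U_\alpha$,
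$$\Big|\sum_j\phi\Big(\frac{U_j-u}h\Big)H_j-nE\,\phi\Big(\frac{U_1-u}h\Big)H_1\Big|\le C\big[\{N_\alpha(u)\log n\}^{1/2}+\log n\big]. \tag{A.2}$$
The same argument allows $\phi$ and $H$ to depend in a Lipschitz way on bounded finite-dimensional parameters. Sandwiching extends it to indicators of intervals. In particular, at most $C(N_i+\log n)$ indices $j$ have $|x_{ij}|\le C$, and for these $N_j\asymp N_i$ by Lemma 1(b).

Call a matrix *local* if $|B_{ij}|\le\ell\,1(|x_{ij}|\le C)/N_i$. Transposes and products of local matrices are local. Their absolute row and column sums, and hence their operator norms, are at most $\ell$. The rows with $U_i$ in an interval of length $x\ge h$ contribute at most $\ell x/h$ to $\sum|B_{ii}|$ and to $\|B\|_F^2$.

Let $\tau_1=n^{-\kappa_1}h^{1/2}$, with $\kappa_1>0$ so small that $\tau_1/h\ge n^\kappa$ and $nh\tau_1^\nu\ge n^\kappa$. This is possible by (vi). Call row $i$ *interior* if $d_\alpha(U_i)\ge\tau_1$. Estimates for interior rows also hold with $\tau_1/2$ in place of $\tau_1$, and so apply to their neighbors. Put
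$$e(x)=h/x+\{\log n/(nhx^\nu)\}^{1/2},\qquad e_i=e\{d_\alpha(U_i)\}.$$
On interior rows $e_i\le n^{-\kappa}$. Summing over intervals of length $h$ and using (vi),
$$\sum_{\rm interior}\frac{e_i}{N_i}\le\frac Ch\int_{\tau_1/2}^Ce(x)\,dx\le\frac\ell h\{h+(nh)^{-1/2}(1+\tau_1^{1-\nu/2})\}\le n^{-\kappa}h^{-1/2}. \tag{A.3}$$

**Lemma 2.** *(a) For $k\le3$, the matrices $h^k\partial^kS$ and $h^k\partial^kA$ are local, and $\|h^k\partial^kA\|_F\le Ch^{-1/2}$. Third derivatives are taken almost everywhere along smooth paths.*

*(b) On interior rows,*
$$A_{ij}=\{L(x_{ij})+O(e_i)\}\,1(|x_{ij}|\le2)/\{nhf_\alpha(U_i)\}. \tag{A.4}$$
*Moreover, $\operatorname{tr}A=c_Kw(\alpha)/h+O(n^{-\kappa}h^{-1/2})$ and $\partial\operatorname{tr}A=O(n^{-\kappa}h^{-3/2})$.*

*(c) The Gram matrix of $(I-S)\mathbf X$ has eigenvalues of order $n$. The coefficient in the regression of $(I-S)\Psi$ on $(I-S)\mathbf X$ is $\Gamma_\alpha+O(n^{-\kappa})$. The rows of $J^\top J\Psi$ are $O(\ell)$, and $n^{-1}\Psi^\top(J^\top J)^k\Psi=V(\alpha)+O(n^{-\kappa})$ for $k=1,2$.*

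*Proof.* (a) Suppose $N_i\ge\log^2n$. By Lemma 1(b) and (A.2), two separated intervals of length $h/10$ within $h/2$ of $U_i$ each contain at least $cN_i$ points. Hence $\|M_i^{-1}\|\le C/N_i$, and also $\|h^k\partial^kM_i\|\le CN_i$. If $\rho=0$, this covers every row by (vi).

In the remaining case, $M_i\ge\operatorname{diag}\{K(0),\rho\}$ gives the same bounds with $\ell$ in place of $C$. Differentiating $S_{ij}$ proves locality. No logarithm is needed on interior rows, so the squared Frobenius norm is at most $C/h+\ell\tau_1/h$.

(b) By Lemma 1(a) and (A.2), on interior rows
$$\sum_j\phi(x_{ij})H_j=nhf_\alpha(U_i)\Big\{E(H\mid Z^\top\alpha=U_i)\int\phi+O(e_i)\Big\} \tag{A.5}$$
for $H\in\{1,Z,X,\psi_\alpha\}$. It follows that $S_{ij}=\{K(x_{ij})+O(e_i)\}1(|x_{ij}|\le1)/\{nhf_\alpha(U_i)\}$. Applying (A.5) with $\phi(x)=K(x)K(x-y)$ to $S^\top S$ gives (A.4).

Now sum $A_{ii}$ over interior intervals of length $h$. Each contributes $c_K$ up to a relative error $O(e_i)$, and (A.3) bounds the total error. The other rows contribute $O(\ell\tau_1/h)$. This proves the formula for the trace.

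For the derivative, write $\operatorname{tr}A=\sum_i(2S_{ii}-\sum_jS_{ij}^2)$. The $i$th summand is $2K(0)v_1-v^\top M_i^{(2)}v$, where $v=M_i^{-1}(1,0)^\top$ and $M_i^{(2)}$ is $M_i$ with $K^2$ in place of $K$ and no ridge. Apart from the ridge, each entry of these two matrices has the form $\sum_j\phi(x_{ij})$. Since $\int\phi'=0$, (A.5) gives
$$h\,\partial\sum_j\phi(x_{ij})=\sum_j\phi'(x_{ij})(Z_j-Z_i)=O(N_ie_i).$$
Thus $h\partial$ of an interior summand is $O(e_i/N_i)$. The other rows again contribute $O(\ell\tau_1/h)$, and (A.3) completes the proof.

(c) Let $H=(\psi_\alpha^\top,X^\top)^\top$, with data matrix $\mathbf H$. By (A.5) and the formula for $S_{ij}$, the interior rows of $(I-S)\mathbf H-\tilde{\mathbf H}$ and of $S^\top\tilde{\mathbf H}$ are $O(n^{-\kappa})$. There are $O(n\tau_1)$ other rows, each $O(\ell)$.

By Lemma 1(a), $\tilde H\min\{1,d_\alpha(Z^\top\alpha)/\tau_1\}$ is Lipschitz in $\alpha$ with constant $C/\tau_1$. Hoeffding's inequality on a net therefore gives $n^{-1}\tilde{\mathbf H}^\top\tilde{\mathbf H}=E\tilde H^{\otimes2}+O(n^{-\kappa})$. This proves the first two claims. If $\hat\Gamma$ is the regression coefficient, then
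$$J\Psi=(I-S)(\Psi-\mathbf X\hat\Gamma),\qquad J^\top J\Psi=(I-S)^\top J\Psi .$$
Both matrices have rows of size $O(\ell)$ and interior rows $\zeta_{\alpha,i}^\top+O(n^{-\kappa})$. The remaining claims follow. ∎

### A.2. Expansion of the criterion

Define $G_n(\alpha)=h^{1/2}(\varepsilon^\top A\varepsilon-\operatorname{tr}A)$, $\xi_n(\alpha)=n^{-1/2}\Psi^\top J^\top J\varepsilon$ and $\xi_n=\xi_n(\alpha_0)$.

**Lemma 3.** *Uniformly on $\mathcal A$,*
$$Q(\alpha)=|\varepsilon|^2+\mu D(\alpha)-\frac{c_Kw(\alpha)}h-\frac{G_n(\alpha)}{h^{1/2}}+O\{n^{-\kappa}(\mu\Delta^2+h^{-1/2})\}, \tag{A.6}$$
$$\begin{aligned}Q(\alpha)-Q(\alpha_0)={}&\mu D(\alpha)-2\mu^{1/2}\xi_n^\top(\alpha-\alpha_0)-h^{-1/2}\{G_n(\alpha)-G_n(\alpha_0)\}\\&+O\{n^{-\kappa}(\mu\Delta^2+\mu^{1/2}\Delta+h^{-3/2}\Delta)\}.\end{aligned} \tag{A.7}$$
*In addition,*
$$\hat\beta-\beta_0=-\theta_n\Gamma_{\hat\alpha}(\hat\alpha-\alpha_0)+O(n^{-\kappa}\theta_n\hat\Delta+\ell n^{-1/2}). \tag{A.8}$$

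*Proof.* Let $r=\theta_n(I-S)g(\mathbf Z\alpha)$. We have $\sum_jS_{ij}=1$ and $\sum_jS_{ij}x_{ij}=-\rho(M_i^{-1})_{12}$. The latter quantity and $h$ times its derivative are $O(\ell/N_i)$. For $|x_{ij}|\le1$, the remainder $g(U_j)-g(U_i)-g'(U_i)(U_j-U_i)$ and $h$ times its derivative are $O(h^2)$, and both vanish if $g$ is linear. Since $\sum_iN_i^{-1}\le\ell/h$,
$$|r|+h|\partial r|\le\ell\{h^{1/2}+\mu^{1/2}h^21(g\text{ nonlinear})\}\le n^{-\kappa}.$$
By the definition of $\psi_\alpha$,
$$(I-S)(Y-\mathbf X\beta_0)=(I-S)\{\varepsilon-\theta_n\Psi(\alpha-\alpha_0)\}+r .$$
Regressing this on $(I-S)\mathbf X$ and using Lemma 2(c) and (A.1) gives (A.8). Expanding the squared residual gives
$$Q(\alpha)=|\varepsilon|^2-\varepsilon^\top A\varepsilon+\mu D(\alpha)-2\mu^{1/2}\xi_n(\alpha)^\top(\alpha-\alpha_0)+F(\alpha)+O\{n^{-\kappa}(\mu\Delta^2+\mu^{1/2}\Delta)\},$$
where $F=-|P(I-S)\varepsilon|^2+2r^\top J\varepsilon+|(I-P)r|^2$.

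By Lemma 2, $P$ and $h\partial P$ have bounded rank and norm at most $\ell$. Hence (A.1) shows that $F$, $h\partial F$, $\xi_n(\alpha)$ and $h\partial\xi_n(\alpha)$ are all $O(\ell)$. For small $\kappa$,
$$\ell\mu^{1/2}\Delta\le n^{-\kappa}(\mu\Delta^2+h^{-1/2}),\qquad \ell\mu^{1/2}\Delta\min(1,\Delta/h)\le n^{-\kappa}(\mu\Delta^2+h^{-3/2}\Delta).$$
The first inequality and the formula for $\operatorname{tr}A$ give (A.6). The second bounds the cost of replacing $\xi_n(\alpha)$ by $\xi_n$. Together with the bounds on $\partial F$ and $\partial\operatorname{tr}A$, it gives (A.7). ∎

### A.3. The noise field

The proof of the next lemma adapts the smooth-maximum comparison of Chernozhukov, Chetverikov and Kato (2013), developed for quadratic forms by Koike (2019, 2023).

**Lemma 4.** *(a) $\sup_{\mathcal A}|G_n(\alpha)|/\log(2+\Delta/h)=O_P(1)$.*

*(b) $(\xi_n,G_n\{\alpha(h\,\cdot)\})\Rightarrow(\xi,G)$, with convergence of the field in $C^1$ on compact sets. Here $\xi\sim N(0,V)$ is independent of $G$.*

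*(c) Fix $k$. Let $\mathcal B_1,\dots,\mathcal B_k\subset\{|t|\le h^{-2/3}\}$, a number $0<b\le\ell$ and a function $m_n$ with Lipschitz constant at most $n$ be nonrandom, possibly depending on $n$. Let $\Phi$ be bounded with three bounded derivatives. The expectation of*
$$\Phi\Big[\Big(\sup_{t\in\mathcal B_j}[bG_n\{\alpha(ht)\}-m_n(t)]\Big)_{j\le k}\Big]$$
*changes by $o(1)$ when $G_n\{\alpha(ht)\}$ is replaced by $G(t)$.*

*Proof.* We condition on the covariates except in Step III.

*Step I: tightness.* By Lemma 2(a), for $k\le2$ the variable $h^k\partial^kG_n$ has sub-exponential norm at most $C$, and its increments have norm at most $C|\alpha-\alpha'|/h$. By chaining, its supremum on any ball of radius $h$ has a tail bounded by $Ce^{-cx}$. This gives tightness in $C^1$. Since $C2^{j(p-1)}$ such balls cover $\{\Delta\le2^jh\}$, a union bound gives (a).

*Step II: a simpler matrix.* Let $\tau=n^{-\kappa_2}$ with $\kappa_2>0$ sufficiently small. Put $f_i=f_{\alpha_0}(Z_i^\top\alpha_0)$ and $\chi_i=1\{d_{\alpha_0}(Z_i^\top\alpha_0)\ge\tau\}$. For $|t|\le h^{-2/3}$, let $B_t$ have zero diagonal and off-diagonal entries
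$$B_{t,ij}=\frac{\chi_i\chi_j}{n(hf_if_j)^{1/2}}\,L\{(\alpha_0+ht)^\top(Z_j-Z_i)/h\}.$$
Compare $B_t$ with $h^{1/2}A$ evaluated at $\alpha(ht)$. Rows and columns with $\chi_i=0$ contribute at most $\ell\tau$ to the squared Frobenius distance. The rest of the diagonal contributes $O\{1/(nh\tau^{2\nu})\}$. By (A.4) and Lemma 1(a), the remaining difference is $n^{-\kappa}h^{1/2}$ times a local matrix.

Thus the distance is $O(n^{-\kappa})$, and (A.1) gives $G_n\{\alpha(ht)\}=\varepsilon^\top B_t\varepsilon+O(n^{-\kappa})$ uniformly. Moreover,
$$\|B_t\|_F\le C,\qquad\|B_t\|\le n^{-\kappa},\qquad\max_i\sum_jB_{t,ij}^2\le C/(n\tau^{2\nu}). \tag{A.9}$$

*Step III: covariance.* Up to a factor $1-1/n$, $2\operatorname{tr}(B_tB_{t'})$ is a $U$-statistic with kernel bounded by $C/(h\tau^{2\nu})$. Since $nh^2\ge n^{\kappa_0}$, Hoeffding's inequality on a net shows that it is uniformly within $n^{-\kappa}$ of its mean.

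Write $z=u\alpha_0+v$ with $v\in\mathcal T$. Let $k(u,v)$ be the conditional density of $v$ given $u$, multiplied by $1\{d_{\alpha_0}(u)\ge\tau\}$. The substitution $x=(u'-u)/h+t^\top(v'-v)$ turns the mean of the kernel into
$$2\int L(x)L\{x+(t'-t)^\top(v'-v)\}\,k(u,v)\,k\{u+hx-ht^\top(v'-v),v'\}\,du\,dv\,dv'\,dx .$$
The shift in the last factor is $O(h^{1/3})$ and does not depend on $u$. Also $k\le C\tau^{-\nu}$, and by Lemma 1(a) and convexity of $\mathcal Z$ its total variation in $u$ is at most $C\tau^{-\nu-1}$. Removing the shift therefore costs $O(h^{1/3}\tau^{-2\nu-1})$. Removing the indicator then costs $O(\tau)$. Hence
$$2\operatorname{tr}(B_tB_{t'})=R(t-t')+O(n^{-\kappa}). \tag{A.10}$$

*Step IV: comparison.* Let the vector $\mathbf F$ consist of $\xi_n$ and of $\varepsilon^\top B_t\varepsilon$ at polynomially many points $t$. Let $\mathbf F^*$ consist of $\xi$ and the corresponding values $G(t)$. Suppose that the absolute second and third partial derivatives of $\varphi$ sum to at most $\varrho$ everywhere. We claim that
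$$|E\varphi(\mathbf F)-E\varphi(\mathbf F^*)|\le\varrho\,n^{-\kappa}. \tag{A.11}$$

First replace the errors one at a time by standard normal variables. Each coordinate is affine in $\varepsilon_i$. By (A.9) and Lemma 2(c), its slope is independent of $\varepsilon_i$ and has sub-Gaussian norm at most $\ell n^{-1/2}\tau^{-\nu}$. Third-order Taylor expansion bounds the total change by $\varrho\ell n^{-1/2}\tau^{-3\nu}$.

For normal errors, write $F_j=\varepsilon^\top B_j\varepsilon+v_j^\top\varepsilon$. Integration by parts gives $E\{F_j\phi(\mathbf F)\}=\sum_kE\{\Sigma_{jk}\,\phi_k(\mathbf F)\}$, where $\phi_k$ is the $k$th partial derivative and
$$\Sigma_{jk}=(B_j\varepsilon+v_j)^\top(2B_k\varepsilon+v_k).$$
By (A.9), (A.10), Lemma 2(c) and the Hanson–Wright inequality,
$$E\max_{j,k}|\Sigma_{jk}-\operatorname{cov}(F_j^*,F_k^*)|\le n^{-\kappa}.$$
Differentiating $E\varphi(\sqrt x\,\mathbf F+\sqrt{1-x}\,\mathbf F^*)$ in $x$, with the two vectors independent, proves (A.11). With Step I, this gives (b).

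For (c), both fields have gradient at most $\ell$ on $\{|t|\le h^{-2/3}\}$ with probability tending to one. We may therefore replace each $\mathcal B_j$ by an $n^{-2}$-net. Next replace each maximum of numbers $y_i$ by $\vartheta^{-1}\log\sum e^{\vartheta y_i}$, at a cost $O(\log n/\vartheta)$. The resulting test function has $\varrho\le\ell\vartheta^2$. Take $\vartheta=n^{\kappa/4}$, with $\kappa$ from (A.11). ∎

We need the following classical result [Piterbarg (1996), Sections 7 and 14; see Beliaev and Hegde (2026) for the Poisson limit of high peaks]. Let $G_0$ be a continuous centered stationary Gaussian field on $\mathbb R^k$. Suppose that its covariance equals $1-t^\top\Sigma t+o(|t|^2)$ at zero with $\Sigma$ positive definite, is less than one elsewhere, and is $O(|t|^{-c})$ at infinity. Then, for some $c_0>0$,
$$P\Big(\sup_{[0,1]^k}G_0>y\Big)\sim c_0y^{k-1}e^{-y^2/2}\qquad(y\to\infty). \tag{A.12}$$
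If $\bar b$ is the large root of $c_0\Lambda^k\bar b^{k-1}e^{-\bar b^2/2}=1$, then
$$P\Big\{\bar b\Big(\sup_{[0,\Lambda]^k}G_0-\bar b\Big)\le x\Big\}\to\exp(-e^{-x})\qquad(\Lambda\to\infty). \tag{A.13}$$
By Lemma 1(d), this applies to $G/s$ with $k=p-1$. Cubes below refer to a fixed orthonormal basis of $\mathcal T$.

**Lemma 5.** *Let $\Lambda\to\infty$ with $\Lambda\log^2n\le h^{-2/3}$. For $|t|\le\log^2n$, put $\mathcal G_n(t)=\bar b\,[G_n\{\alpha(h\Lambda t)\}/s-\bar b]$.*

*(a) For fixed cubes $\mathcal B_1,\dots,\mathcal B_k$ with disjoint interiors, the variables $\sup_{\mathcal B_j}\mathcal G_n$ converge to independent limits with distribution functions $\exp\{-\operatorname{vol}(\mathcal B_j)e^{-x}\}$. This remains true after a common translation of size $O(\log n)$.*

*(b) For some $C$, $\sup_t\{\mathcal G_n(t)-C\log(2+|t|)\}$ is bounded above in probability.*

*Proof.* By Lemma 4(c) we may work with $G$, for which translations are immaterial. The marginal limits follow from (A.13), since multiplying $\Lambda$ by a constant $c$ increases $\bar b$ by $\{(p-1)\log c+o(1)\}/\bar b$.

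Suppose first that the cubes are at positive distance. Compare $G$ with a field having the same law on each dilated cube, but independent across cubes. Apply Gaussian interpolation to a smooth function of the smooth maxima over finite grids. Only pairs of points in different cubes contribute, and for these the absolute mixed derivatives sum to at most $C\bar b^2$, whatever the grid and $\vartheta$. The difference is at most
$$C\bar b^2\sup_{|t|\ge c\Lambda}|R(t)|=O(\log^2\Lambda/\Lambda).$$
This gives independence. For touching cubes, shrink each slightly. The resulting decrease in each supremum is nonnegative and the marginal limits are close, so the decrease is small in probability.

For (b), (A.12) bounds the probability that the rescaled field exceeds $x\ge0$ on a unit cube by $Ce^{-x/2}$. Sum over a lattice of cubes. ∎

### A.4. Proof of Theorem 1

The function $w$ is Lipschitz. By (A.6) and Lemmas 1(c) and 4(a), every $\alpha$ with $Q(\alpha)\le Q(\alpha_0)$ satisfies
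$$c\mu\Delta^2\le C\Delta/h+O_P(h^{-1/2})\log(2+\Delta/h). \tag{A.14}$$
In particular, $\hat\Delta=O_P(h)$ when $\lambda_n$ is bounded away from zero.

*Case (a).* Let $a_n=(\mu+h^{-3})^{1/2}/\mu$, so that $a_n=o(h)$. By Lemma 4(b), $G_n(\hat\alpha)-G_n(\alpha_0)=O_P(\hat\Delta/h)$. Then (A.7) gives $\hat\Delta=O_P(a_n)$. Uniformly on compact sets, it also gives
$$\frac{Q\{\alpha(a_nt)\}-Q(\alpha_0)}{\mu a_n^2}=t^\top Vt-2t^\top\Xi_n+o_P(1), \tag{A.15}$$
where
$$\Xi_n=\frac{\mu^{1/2}\xi_n+\tfrac12h^{-3/2}\nabla_tG_n\{\alpha(ht)\}|_{t=0}}{(\mu+h^{-3})^{1/2}}.$$
Since $\nabla G(0)\sim N(0,4W)$ is independent of $\xi$, we have $\Xi_n\Rightarrow\Xi\sim N\{0,\pi V+(1-\pi)W\}$. Hence $(\hat\alpha-\alpha_0)/a_n\Rightarrow V^{-1}\Xi$.

*Case (b).* Whenever $\lambda_n$ is bounded, (A.6) gives, uniformly on compact sets,
$$h^{1/2}\big[|\varepsilon|^2-c_Kw(\alpha_0)/h-Q\{\alpha(ht)\}\big]=G_n\{\alpha(ht)\}-\lambda_nt^\top Vt+o_P(1). \tag{A.16}$$
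By (A.12) the limit process tends to $-\infty$ at infinity. Its increments have positive variance, so its maximizer is unique [Kim and Pollard (1990), Lemma 2.6]. The argmax theorem completes this case.

*Case (c).* The following setup requires only $\lambda_n\to0$ and $\gamma_n\le\log n$. Put
$$a_n=\{s/(\mu h^{1/2}b_n)\}^{1/2},\qquad\Lambda=a_n/h=\{s/(\lambda_nb_n)\}^{1/2}.$$
Then $\Lambda\to\infty$, $\bar b\sim b_n=O(\log^{1/2}n)$, $a_n\gamma_n=c_K/(\mu h)$ and $a_n=s\gamma_nh^{1/2}/(c_Kb_n)$. Thus Lemma 5 applies. By (A.14), with probability tending to one $\hat\alpha=\alpha(a_n\hat t)$ for some $|\hat t|\le\log^2n$.

Multiply (A.6) by $\bar bh^{1/2}/s$. On this ball, $\hat t$ maximizes $\mathcal G_n-\phi_n$ to within $o(1)$, where the nonrandom function $\phi_n$ satisfies, uniformly,
$$\phi_n(t)=t^\top Vt-\gamma_n\dot w(t)+o(|t|^2+\gamma_n|t|). \tag{A.17}$$
Here we used the continuity of $V(\alpha)$ and the uniform directional differentiability of a finite convex function.

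Now let $\gamma_n\to\gamma$ and $\phi(t)=t^\top Vt-\gamma\dot w(t)$. Lemma 5 and (A.17) show that $\hat t$ and $\mathcal G_n(\hat t)$ are tight. Let $\mathcal B$ be a finite union of dyadic cubes, and divide it into small cubes on which $\phi$ is nearly constant. Lemma 5(a) shows that $\sup_{\mathcal B}(\mathcal G_n-\phi_n)$ has limiting distribution function
$$\exp\Big(-e^{-x}\int_{\mathcal B}e^{-\phi}\Big),$$
and that the limits for sets with disjoint interiors are independent. If two independent variables have distribution functions $\exp(-c_1e^{-x})$ and $\exp(-c_2e^{-x})$, the first is larger with probability $c_1/(c_1+c_2)$, and ties have probability zero. Apply this to $\mathcal B$ and its complement in a large cube, and use tightness. We obtain
$$P(\hat t\in\mathcal B)\to\int_{\mathcal B}e^{-\phi}\Big/\int_{\mathcal T}e^{-\phi},$$
which proves (c).

*Case (d).* Let $\phi(t)=t^\top Vt-\dot w(t)$, with a minimizer $t_*$. By passing to subsequences, we may treat $\gamma_n\le\log n$ and $\gamma_n>\log n$ separately.

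In the first case, use the preceding setup. Lemma 5(a) on the unit cube centered at $\gamma_nt_*$ gives
$$\max(\mathcal G_n-\phi_n)\ge-\gamma_n^2\{\phi(t_*)+o_P(1)\}.$$
Lemma 5(b) and (A.17) then give $\phi(\hat t/\gamma_n)\le\phi(t_*)+o_P(1+|\hat t/\gamma_n|^2)$. Since $\phi$ is continuous and grows quadratically, the claim follows.

In the second case, $1/(\mu h^2)=s\gamma_n^2h^{-1/2}/(c_K^2b_n)\ge c\,h^{-1/2}\log^{3/2}n$. By Lemma 4(a), $h^{-1/2}\sup|G_n|=o_P\{1/(\mu h^2)\}$. Hence (A.14) gives $\hat\Delta=O_P\{1/(\mu h)\}$. By (A.6), uniformly on compact sets,
$$\mu h^2c_K^{-2}\big(Q[\alpha\{c_Kt/(\mu h)\}]-Q(\alpha_0)\big)\to\phi(t)$$
in probability. The claim follows again.

*Case (e).* By (A.6) and Lemma 4(a), $h\{Q(\alpha)-|\varepsilon|^2\}\to mD(\alpha)-c_Kw(\alpha)$ uniformly in probability. The limit is continuous and $\mathcal A$ is compact. Finally, $w(\alpha)=\max_{z,z'\in\mathcal Z}\alpha^\top(z-z')$ is maximal exactly in the directions of diameters. ∎

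For later use, (A.6) also shows in every case that
$$Q(\hat\alpha)/n=1+O_P\{n^{-1/2}+(nh)^{-1}\}=1+o_P(h^{1/2}). \tag{A.18}$$

### A.5. Proof of Theorem 2

Let $\alpha_{0j}=0$, and let $\tilde\alpha$ minimize $Q$ subject to $\alpha_j=0$. Since $Q(\tilde\alpha)\le Q(\alpha_0)$, the localization in case (a) applies to $\tilde\alpha$. By (A.15),
$$\frac{Q(\tilde\alpha)-Q(\hat\alpha)}{\mu a_n^2}\Rightarrow\min_{t\in\mathcal T,\ t_j=0}(t-V^{-1}\Xi)^\top V(t-V^{-1}\Xi).$$
The constraint defines a proper subspace of $\mathcal T$, so the limit is almost surely positive. Moreover, $\mu a_n^2=1+1/(\mu h^3)$ is $o(n)$ and of larger order than $\log n$. By (A.18),
$$n\log\{Q(\tilde\alpha)/Q(\hat\alpha)\}/\log n\to\infty$$
in probability. Every fit with the true support has residual sum of squares at least $Q(\tilde\alpha)$, and saves at most $(p+q)\log(n)/n$ in penalty. With probability tending to one, all such fits have larger BIC than $(\hat\alpha,\hat\beta)$. ∎

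### A.6. Proof of Theorem 3

We argue along subsequences. If $\lambda_n\to\infty$, then (A.15) and (A.18) give
$$T_1/\{1+1/(\mu h^3)\}\Rightarrow\Xi^\top V^{-1}\Xi .$$
When $\mu h^3\to c>0$, the vector $(1+1/c)^{1/2}\Xi$ has covariance $V+W/c$, which gives the stated limit. When $\mu h^3\to0$, the display gives divergence.

If $\lambda_n\to\lambda\in[0,\infty)$, then (A.16) bounds $h^{1/2}T_1$ below by a variable converging in distribution to
$$\sup_{|t|\le1}\{G(t)-G(0)-\lambda t^\top Vt\}.$$
This is almost surely positive, because $\nabla G(0)\ne0$ almost surely. ∎

### A.7. Proof of Theorem 4

By (A.18) and the definitions of $r_K$ and $s$,
$$sT_2^*=\{1+o_P(1)\}\,h^{1/2}\{\mathrm{RSS}_0-Q(\hat\alpha)-c_Kw(\alpha_0)/h\}+o_P(1). \tag{A.19}$$
Let $\Pi$ be the projection on $(1,\mathbf Z\hat\alpha)$, and let $v=-\theta_n\mathbf Z(\hat\alpha-\alpha_0)-\mathbf X(\hat\beta-\beta_0)$. Then $\mathrm{RSS}_0=|(I-\Pi)(\varepsilon+v)|^2$. Both $v$ and the range of $\Pi$ lie in the column space of $(1,\mathbf Z,\mathbf X)$, and the projection of $\varepsilon$ on that space has norm $O_P(1)$. Consequently,
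$$\mathrm{RSS}_0\ge|\varepsilon|^2-O_P(1),\qquad\mathrm{RSS}_0=|\varepsilon|^2+|(I-\Pi)v|^2+O_P(1+|v|). \tag{A.20}$$

Suppose $\lambda_n\to0$. By (A.16) and (A.20), for every fixed $M$,
$$h^{1/2}\{\mathrm{RSS}_0-Q(\hat\alpha)-c_Kw(\alpha_0)/h\}\ge\sup_{|t|\le M}G_n\{\alpha(ht)\}-o_P(1).$$
Let $n\to\infty$ and then $M\to\infty$. Lemma 4(b), (A.13) and (A.19) give $T_2^*\to\infty$.

In cases (a)–(c) of Theorem 1, we have $\hat\Delta=o_P(h^{1/2})$ and $\mu\hat\Delta^2=O_P(h^{-1/2})$. Put $\hat\delta=\hat\alpha-\alpha_0$. By (A.8) and convergence of the sample covariance of $(Z,X)$,
$$|(I-\Pi)v|^2=\mu\hat\delta^\top V_0\hat\delta+o_P(h^{-1/2}),\qquad|v|=O_P(h^{-1/4}).$$
Substituting (A.6) and (A.20) into (A.19) yields
$$sT_2^*=\{1+o_P(1)\}\{G_n(\hat\alpha)+h^{1/2}\mu\,\hat\delta^\top(V_0-V)\hat\delta\}+o_P(1).$$

In case (a), the quadratic term is $O_P(h^{1/2}+1/\lambda_n)$ and $G_n(\hat\alpha)\Rightarrow G(0)\sim N(0,s^2)$.

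In case (b), joint convergence of the field and its maximizer gives the stated limit. It exceeds $G(0)/s$ because $\nabla G(0)\ne0$ and $V_0\ge0$.

In case (c), the quadratic term is $O_P(1/b_n)$, and $G_n(\hat\alpha)/s=\bar b+\mathcal G_n(\hat t)/\bar b=b_n\{1+o_P(1)\}$. ∎
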